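# LIMITS OF THE SIMPLE BOUNDS FOR SOLUTIONS OF LINEAR COMPLEMENTARITY PROBLEMS: BEST COEFFICIENTS AND A COMPLEXITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is determined how far Mangasarian's bounds for positive semidefinite linear complementarity problems $w=Mz+q\ge0$, $z\ge0$, $z^Tw=0$ extend to other problems. Let $(\hat z,\hat w)$ denote any feasible point and $(\bar z,\bar w)$ any solution. For an arbitrary real matrix $M$ we find all coefficients $c_{ij}\ge0$ for which

$$\hat w_i(\bar z_i-\hat z_i)\le\Big(\sum_{j\ne i}c_{ij}\sqrt{\hat z_j\hat w_j}\Big)^2$$

holds for every $q$ and $i$. When such coefficients exist there is a smallest choice, given explicitly by minors of $M$. This identifies the matrices for which Mangasarian's bound on $\bar z$ holds up to a constant factor. They form a class strictly between the sufficient and the column sufficient matrices.

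For a single problem with rational data, the constant in his underlying inequality

$$\bar z^T\hat w\le\hat z^T\hat w$$

is a complexity threshold. Solvable problems that satisfy it can be solved in polynomial time, whatever the matrix. If the right side is multiplied by any fixed $1+\varepsilon>1$, this is impossible unless NP = RP, even for strictly triangular matrices.

## 1. Introduction

Given a real $k\times k$ matrix $M$ and a vector $q$ in $R^k$, the linear complementarity problem asks for $(z,w)$ such that

$$w=Mz+q\ge0,\quad z\ge0,\quad z^Tw=0. \tag{1.1}$$

A point is feasible if it satisfies the first two conditions. Mangasarian [12] observed that if $M$ is positive semidefinite, then any feasible point $(\hat z,\hat w)$ and any solution $(\bar z,\bar w)$ satisfy

$$\bar z^T\hat w+\bar w^T\hat z\le\hat z^T\hat w. \tag{1.2}$$

For index sets $I,J$, not both empty, with $\hat w_I>0$ and $\hat z_J>0$, he deduced that

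$$\|\bar z_I\|_1+\|\bar w_J\|_1\le\hat z^T\hat w/\min\{\hat w_{i\in I},\hat z_{j\in J}\}. \tag{1.3}$$

His principal bound is the case $J=\emptyset$, which needs only the first term of (1.2). He regarded positive semidefiniteness as essential for numerical bounds of this kind [12, Remark 2.4].

The known extension is to the $P_*(\kappa)$ matrices of Kojima, Megiddo, Noma and Yoshise [9]. Their definition gives (1.2) at once with the factor $1+4\kappa$ on the right. The least possible $\kappa$ is called the handicap, and it is finite exactly for the sufficient matrices [14]. Recent algorithms have running times governed by the handicap [11] or by its best value under scaling [5]. We ask where the bounds really end, first for a matrix and then for a single problem.

In Section 2 the matrix is fixed and $q$ is arbitrary. Theorem 2.3 gives the exact weight with which each product $\hat z_j\hat w_j$ must enter the bound displayed in the abstract, and does the same for $\bar w$. Corollary 2.4 then characterizes the matrices for which the principal bound holds with some constant factor, and bounds that factor from below and above.

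In Section 3 both $M$ and $q$ are fixed and rational. For $\alpha,\beta\ge0$ we consider

$$\alpha\,\bar z^T\hat w+\beta\,\bar w^T\hat z\le\hat z^T\hat w\qquad\text{for all feasible }(\hat z,\hat w). \tag{1.4}$$

The bounds of [12] on $\bar z$, on $\bar w$ and on both come from $(\alpha,\beta)=(1,0)$, $(0,1)$ and $(1,1)$. For fixed rational $\alpha,\beta$, and solvable problems whose solutions all satisfy (1.4), Corollary 3.7 gives the following dichotomy:

$$\begin{cases}\alpha+\beta\ge1:&\text{a solution can be found in polynomial time;}\\ \alpha+\beta<1:&\text{it cannot, unless NP = RP.}\end{cases} \tag{1.5}$$

Thus neither half of (1.2) can be extended to any computationally hard family of problems, while both halves hold on a hard family after an arbitrarily small loss in the constant. On that family the norm bounds (1.3) even hold with any prescribed factor $\varepsilon>0$.

Our notation is as follows. A vector of ones is $e$, and $x^+$, $x^-$ are the positive and negative parts of $x$, so that $x=x^+-x^-$. The spectral norm of a matrix is $\|\cdot\|_2$. The matrix $M$ is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ implies $x_i(Mx)_i=0$ for all $i$. It is *sufficient* if $M$ and $M^T$ are both column sufficient. A column sufficient matrix is a $P_0$ matrix, that is, its principal minors are nonnegative [4]. The class $P_*(\kappa)$ is defined by $x^TMx\ge-4\kappa\sum_i(x_i(Mx)_i)^+$ for all $x$.

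The principal minor of $M$ on an index set $T$ is $[T]$, with $[\emptyset]=1$. We write $Ti$ for $T\cup\{i\}$. For distinct $i,j\notin T$, the minor $[Ti|Tj]$ has rows $T$ followed by $i$, and columns $T$, in the same order, followed by $j$. Polynomial time refers to the binary length of the data.

## 2. Best Possible Bounds for a Given Matrix

We first define the coefficients. For a $P_0$ matrix $M$, distinct indices $i,j$ and a set $T$ containing neither, put

$$\sigma_{ij}(T):=\sqrt{[T][Tij]}+\sqrt{[Ti][Tj]},$$

$$a_{ij}:=\max_T\frac{[Ti|Tj]^+}{\sigma_{ij}(T)},\qquad b_{ij}:=\max_T\frac{[Ti|Tj]^-}{\sigma_{ij}(T)}. \tag{2.1}$$

Here $0/0=0$, and a positive number divided by zero is $\infty$. Let $A=(a_{ij})$, with zero diagonal.

**2.1 Lemma** Let $M$ be a $P_0$ matrix and fix $i$. Let $N=M+\operatorname{diag}(d)$, where $d_i=0$ and $d_l>0$ for $l\ne i$. Let $\Delta=\det N$, and let $\Delta'$ be the principal minor of $N$ that omits $i$. For $j\ne i$ let $f_j$ be the minor $[Li|Lj]$ of $N$, where $L$ is the complement of $\{i,j\}$. Then $\Delta\ge0$, $\Delta'>0$, and the following hold.

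(a) If $y=Mx$, then $\Delta'y_i-\Delta x_i=\sum_{j\ne i}f_j(y_j+d_jx_j)$.

(b) A real number $c\ge0$ satisfies $\sqrt{d_j}\,f_j\le c\sqrt{\Delta\Delta'}$ for all such $d$ if and only if $c\ge a_{ij}$. The same is true with $-f_j$ and $b_{ij}$.

**Proof** The signs of $\Delta$ and $\Delta'$ follow by expansion in the $d_l$. Part (a) is row $i$ of the identity $\operatorname{adj}(N)Nx=\Delta x$, since $\operatorname{adj}(N)_{ii}=\Delta'$ and $\operatorname{adj}(N)_{ij}=-f_j$.

For (b), let $T\subset L$ and put

$$\lambda_T=\prod_{l\in L\setminus T}d_l,\qquad u_T=d_j[Ti]+[Tij],\qquad v_T=d_j[T]+[Tj].$$

Expansion gives

$$f_j=\sum_T\lambda_T[Ti|Tj],\qquad \Delta=\sum_T\lambda_Tu_T,\qquad \Delta'=\sum_T\lambda_Tv_T.$$

We claim that the inequality in (b) holds for all $d$ if and only if

$$\sqrt{d_j}\,[Ti|Tj]\le c\sqrt{u_Tv_T}\quad\text{for all }T\text{ and all }d_j>0. \tag{2.2}$$

If (2.2) holds, sum it with weights $\lambda_T$ and use the Cauchy–Schwarz inequality. Conversely, divide the inequality in (b) by $\lambda_T$, and let $d_l\to0$ for $l\in T$ and $d_l\to\infty$ for $l\in L\setminus T$.

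Finally, $\inf_{d_j>0}u_Tv_T/d_j=\sigma_{ij}(T)^2$. Hence (2.2) is equivalent to $c\ge a_{ij}$. The argument for $-f_j$ is identical. □

The next lemma deals with degenerate points.

**2.2 Lemma** Let $M$ be column sufficient, let $y=Mx$, and let $\max\{x_j,y_j\}\ge0$ for all $j$. Let $Z$ be the set of indices where this maximum is zero. Then there is a pair $(x',y')$ with $y'=Mx'$ such that:

(a) it agrees with $(x,y)$ outside $Z$, and $\max\{x'_j,y'_j\}=0$ on $Z$;

(b) it is a limit of pairs $(x'',Mx'')$ with $\max\{x''_j,(Mx'')_j\}>0$ for all $j$.

**Proof** Regard $y-Mx=0$ as a system in $2k$ variables. Let $B$ be the set of negative variables with index in $Z$. It contains at most one variable of each index. If the columns of $B$ are dependent, move along a dependence until one of these variables first reaches zero, and remove from $B$ those that vanish. Repeating this gives a pair $(x',y')$ satisfying (a), for which the columns of $B$ are independent.

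Suppose an index $l$ is not represented in $B$. If both of its columns were in the span of those of $B$, there would be a solution $(u,v)$ of $v=Mu$ with $u_l=1$, $v_l=-1$ and all other nonzero variables in $B$. This contradicts column sufficiency. We can therefore extend $B$, one index at a time, to a basis containing one variable of each index.

Now let $(u,v)$ be the solution whose nonbasic variables all equal 1. For $j\in Z$ the nonbasic variable of index $j$ vanishes at $(x',y')$. Thus $(x',y')+\eta(u,v)$ has the property in (b) for all small $\eta>0$. □

**2.3 Theorem** Let $M$ be any real $k\times k$ matrix, and let $c_{ij}\ge0$, $i\ne j$, be real numbers.

(a) The inequality

$$\hat w_i(\bar z_i-\hat z_i)\le\Big(\sum_{j\ne i}c_{ij}\sqrt{\hat z_j\hat w_j}\Big)^2 \tag{2.3}$$

holds for all $i$, all $q$, all feasible points and all solutions if and only if $M$ is column sufficient and $c_{ij}\ge a_{ij}$ for all $i\ne j$.

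(b) The same statement holds with $\hat z_i(\bar w_i-\hat w_i)$ on the left and $b_{ij}$ in place of $a_{ij}$.

**Proof** (a) *Necessity.* Any pair $y=Mx$ with $\max\{x_l,y_l\}\ge0$ for all $l$ defines a test problem:

$$q=y^+-Mx^+,\qquad(\hat z,\hat w)=(x^+,y^+),\qquad(\bar z,\bar w)=(x^-,y^-).$$

The first point is feasible and the second is a solution. If $x_i<0<y_i$, the left side of (2.3) is $-x_iy_i$.

If $M$ is not column sufficient, choose $x$ with all $x_ly_l\le0$ and some $x_iy_i<0$. Replacing $x$ by $-x$ if necessary, we have $x_i<0<y_i$. The right side of (2.3) is then zero, a contradiction. So $M$ is column sufficient and Lemma 2.1 applies.

Fix $i,j,d$ with $f_j>0$. Since $\Delta'>0$, for any $x_i$ we can choose the other components of $x$ so that

$$y_j+d_jx_j=1,\qquad y_l+d_lx_l=0\quad(l\ne i,j).$$

Then $y_i=(\Delta x_i+f_j)/\Delta'$. Whenever $x_i<0<y_i$, we obtain a test problem whose only possibly nonzero product is $\hat z_j\hat w_j\le1/(4d_j)$. Hence

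$$-x_iy_i\le c_{ij}^2/(4d_j).$$

If $\Delta=0$, this fails as $x_i\to-\infty$. So $\Delta>0$, and the choice $x_i=-f_j/(2\Delta)$ gives $d_jf_j^2\le c_{ij}^2\Delta\Delta'$. The inequality of Lemma 2.1(b) is trivial when $f_j\le0$, so it holds for all $d$. Thus $c_{ij}\ge a_{ij}$.

*Sufficiency.* Put $x=\hat z-\bar z$ and $y=\hat w-\bar w=Mx$. For all $j$ we have $\max\{x_j,y_j\}\ge0$ and $x_j^+y_j^+\le\hat z_j\hat w_j$. If the left side of (2.3) is positive, then $\bar w_i=0$, $x_i<0<y_i$, and that side equals $-x_iy_i$. It is therefore enough to prove that

$$x_i<0<y_i\ \Rightarrow\ \sqrt{-x_iy_i}\le\sum_{j\ne i}a_{ij}\sqrt{x_j^+y_j^+}. \tag{2.4}$$

By Lemma 2.2 and continuity we may assume that $\max\{x_j,y_j\}>0$ for all $j$. For $j\ne i$ choose $d_j>0$ with $r_j:=y_j+d_jx_j\ge0$. Lemma 2.1 gives

$$0<\Delta'y_i-\Delta x_i\le\sqrt{\Delta\Delta'}\sum_{j\ne i}a_{ij}r_j/\sqrt{d_j}.$$

In particular $\Delta>0$. The middle expression is at least $2\sqrt{\Delta\Delta'}\sqrt{-x_iy_i}$, so

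$$\sqrt{-x_iy_i}\le\sum_{j\ne i}a_{ij}\,\frac{r_j}{2\sqrt{d_j}}.$$

The infimum of $r_j/(2\sqrt{d_j})$ over the permitted $d_j$ is $\sqrt{x_j^+y_j^+}$. Indeed, take $d_j=|y_j/x_j|$ if $x_jy_j\ne0$, let $d_j\to0$ if $y_j=0$, and let $d_j\to\infty$ if $x_j=0$. This proves (2.4).

(b) Repeat the proof with $y_i<0<x_i$, with $-f_j$ in place of $f_j$, and with the identity of Lemma 2.1(a) multiplied by $-1$. □

Let $\gamma(M)$ be the least $\gamma\ge1$ such that (1.3), with $J=\emptyset$ and its right side multiplied by $\gamma$, holds for all $q$, all feasible points, all solutions and all permitted $I$. Put $\gamma(M)=\infty$ if there is none.

**2.4 Corollary** The number $\gamma(M)$ is finite if and only if $M$ is column sufficient and there are no $T,i,j$ with

$$[Ti|Tj]>0,\qquad [T][Tij]=[Ti][Tj]=0.$$

In that case

$$\max_{i,j}a_{ij}^2\le\gamma(M)\le\max\{1,\|A\|_2^2\}. \tag{2.5}$$

**Proof** The displayed condition on minors says that $A$ is finite. The test problems in the proof of necessity have $\hat z_i=0$ and at most one nonzero product. If $\gamma(M)$ is finite, that proof therefore applies with $I=\{i\}$ and $c_{ij}^2=\gamma(M)$. This gives necessity and the lower bound.

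For the converse, let $x,y$ be as in the proof of sufficiency and put $s_j=\sqrt{x_j^+y_j^+}$. We claim that

$$\bar z_i\hat w_i\le\hat z_i\hat w_i-s_i^2+(As)_i^2.$$

This is clear if $\bar z_i=0$. Otherwise $y_i=\hat w_i\ge0$ and $\bar z_i\hat w_i=\hat z_i\hat w_i-x_iy_i$, so the claim follows from (2.4). Summing over $i$ and using $\|s\|_2^2\le\hat z^T\hat w$ gives

$$\bar z^T\hat w\le\max\{1,\|A\|_2^2\}\,\hat z^T\hat w,$$

which implies the upper bound. □

**2.5 Remark** For $k=2$, the ratios in (2.1) appear without their signs in the known formula for the handicap [8]. In general, Ma, Végh and Vladu [11] express the handicap through a supremum of norms of inverse matrices over diagonal scalings, and E.-Nagy and Végh [5] estimate it within a factor $O(k^2)$ by pairs of basic solutions. Theorem 2.3 treats each pair of indices and each sign separately and exactly, and it also covers matrices of infinite handicap. The maxima in (2.1) have exponentially many terms, and we do not claim that they are easy to compute.

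**2.6 Remark** A pair of dual linear programs gives a skew-symmetric $M$. Its principal minors of odd order vanish, and $[Tj|Ti]=\pm[Ti|Tj]$. Sylvester's identity

$$[T][Tij]=[Ti][Tj]-[Ti|Tj][Tj|Ti]$$

then shows that $[Ti|Tj]=\pm\sigma_{ij}(T)$. Hence every $a_{ij}$ and $b_{ij}$ is 0 or 1. For linear programs, each term of (2.3) can either be omitted or is needed with full weight.

We end the section with examples that locate the class of Corollary 2.4.

**2.7 Example** Let

$$M_1=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\quad M_2=\begin{pmatrix}0&1\\0&1\end{pmatrix},\quad M_3=\begin{pmatrix}1&t\\0&1\end{pmatrix},\quad M_4=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

Both $M_1$ and $M_2$ are column sufficient. The vector $(2,1)$ shows that $M_1^T$ is not. For $M_1$ we have $A=0$ and $\gamma=1$, while for $M_2$ we have $a_{12}=\infty$. Since sufficient matrices have finite $\gamma$, the class lies strictly between the sufficient and the column sufficient matrices.

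For $M_3$, (2.5) gives $\gamma=\max\{1,(t^+)^2/4\}$, although the handicap depends only on $|t|$.

The matrix $M_4$ has positive entries and is therefore copositive plus. It is not $P_0$, so $\gamma(M_4)=\infty$.

## 3. A Complexity Threshold for a Given Problem

We now assume (1.4) for one $q$ only, and assume nothing else about $M$. We use three published results.

(i) Linear and convex quadratic programs with rational data can be solved exactly in polynomial time [7,10].

(ii) Let $R,\rho>0$ be rational. Suppose a polynomial time rule assigns to each rational point a halfspace having that point on its boundary. The central-cut ellipsoid method produces, in polynomial time, a list of query points with the following property: the part of the ball of radius $R$ about the origin that lies in all their halfspaces contains no ball of radius $\rho$. This is [7, Theorem 3.2.1] applied to that part.

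(iii) If a polynomial time algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment, then NP = RP [15].

Suppose first that $\alpha+\beta\ge1$. Both terms on the left of (1.4) are nonnegative, so we may scale down to $\alpha+\beta=1$. Write $w(z)=Mz+q$ and $S=\{z\ge0\mid w(z)\ge0\}$, and define

$$G(z,x):=\alpha\,x^Tw(z)+\beta\,z^Tw(x)-z^Tw(z).$$

This function is affine in $x$, and

$$G(z,z)=0,\qquad \tfrac12G(z+u,x)+\tfrac12G(z-u,x)=G(z,x)-u^TMu. \tag{3.1}$$

Condition (1.4) says that $G(z,\bar z)\le0$ for all $z\in S$.

Cramer's rule provides rational $R,\delta>0$ of polynomial length with two properties. First, every vertex of $S$ lies in $Q_0:=\{z\in S\mid e^Tz\le R\}$. Second, at every vertex of $Q_0$, each of the $2k+1$ *slacks* $z_i$, $w_i(z)$, $R-e^Tz$ is either zero or at least $\delta$. Put $s=\delta/(4k+2)$.

The following algorithm passes to smaller and smaller faces of $Q_0$ until $z^Tw(z)$ becomes convex.

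**3.1 Algorithm**

*Step 0:* Set $Q=Q_0$.

*Step 1:* Find the slacks $g_l$ that do not vanish identically on $Q$. The remaining slacks define the affine hull of $Q$. If $u^TMu\ge0$ for all directions $u$ of this hull, return a minimizer of $z^Tw(z)$ on $Q$ and stop. Otherwise choose such a direction with $\tau:=-u^TMu>0$. Scale it so that a move by $\pm u$ changes each $g_l$ by at most $s$.

*Step 2:* Use $\dim Q$ of the components of $z$ as coordinates on the hull. Let $\Lambda\ge1$ bound the Euclidean norms of the gradients of all $g_l$ and of all $G(z,\cdot)$, $z\in Q$. Apply (ii) with $\rho=\min\{s,\tau\}/\Lambda$ and the following rule at a query point $z$.

- If $g_l(z)<s$ for some $l$, return $\{x\mid g_l(x)\ge g_l(z)\}$.
- Otherwise record $z$ and return $\{x\mid G(z,x)\le0\}$.

*Step 3:* Let $Q'=\{x\in Q\mid G(z,x)\le-\tau\text{ for all recorded }z\}$. Find $l$ with $\max_{Q'}g_l<\delta$. Replace $Q$ by $Q\cap\{g_l=0\}$ and go to Step 1.

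**3.2 Theorem** Let $M,q$ and $\alpha,\beta\ge0$ be rational, with $\alpha+\beta\ge1$. Suppose that some vertex $\bar z$ of $S$ solves (1.1) and satisfies (1.4). Then Algorithm 3.1 returns a solution of (1.1) in polynomial time.

**Proof** We show that each pass is well defined and keeps $\bar z$ in $Q$. Note that $\bar z$ is a vertex of $Q_0$.

If $z$ is recorded, then $z\pm u\in Q$. By (1.4) and (3.1),

$$G(z,\bar z)\le-\tau. \tag{3.2}$$

Since $G(z,z)=0$, the function $G(z,\cdot)$ is not constant on the hull. A slack $g_l$ that is constant on the hull is at least $\delta>s$ there, so it is never selected in Step 2. Both cases of the rule therefore give proper halfspaces. By (3.2), $\bar z\in Q'$.

Suppose that every $g_l$ had maximum at least $\delta$ on $Q'$. The average of maximizers would be a point of $Q'$ at which all $g_l\ge\delta/(2k+1)=2s$. On the ball of radius $\rho$ about that point, all $g_l\ge s$ and $G(z,\cdot)\le0$ for every recorded $z$. This ball lies in $Q$, hence in the ball of radius $R$, and it lies in all the halfspaces. That contradicts (ii).

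Thus Step 3 finds an index $l$. Since $g_l(\bar z)<\delta$, we have $g_l(\bar z)=0$, and the new face contains $\bar z$.

Each pass lowers $\dim Q$, so there are at most $k+1$ passes. The last one minimizes a convex quadratic function whose minimum is zero, and so returns a solution.

Every face $Q$ is described by original constraints, so the lengths of the data do not grow from pass to pass. Symmetric Gaussian elimination performs the test in Step 1 and supplies $u$ of polynomial length. Hence $\tau$, $\Lambda$ and $\rho$ can be taken of polynomial length. All remaining work is covered by (i) and (ii). □

**3.3 Remark** The hypothesis holds for solvable positive semidefinite problems, and for solvable $P_*(1/4)$ problems with $\alpha=\beta=1/2$. With $(\alpha,\beta)=(1,0)$ it holds whenever the least element of $S$ exists and is a solution, as for feasible problems with nonpositive off-diagonal entries [4].

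For $(\alpha,\beta)=(1,0)$, (1.4) is the Minty condition for the map $w(\cdot)$ on $S$. Anagnostides, Farina, Sandholm and Zhang [1] use an ellipsoid method with strict cuts to solve variational inequalities approximately under the Minty condition. However, (1.1) is the variational inequality over the whole orthant, and here the condition is available only on $S$. Our strict cuts come from negative curvature and serve to identify a face.

We turn to the lower bound. The aim is to construct a polytope of local probability distributions in which a wrong value at one place forces uncertainty at many other places.

Let a 3-CNF formula in $n\ge4$ variables be given. Put $h=\lceil\sqrt{\log_2n}\,\rceil$, and let $m$ be the least integer with $h^m\ge n$. Then $m\le h^2$. Choose a prime $p$ with $16mh\le p\le32mh$, so that $p\le h^8$. Let $F$ be the field with $p$ elements, let $H=\{0,\dots,h-1\}\subset F$, and let $V=F^m$. Both

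$$|V|\le(hn)^8\qquad\text{and}\qquad p^h\le2^{8h^2}$$

are polynomially bounded in $n$. Identify the variables of the formula with distinct points of $H^m$.

We define three kinds of subsets of $V$, called *blocks*. Each has a list of allowed assignments of values in $F$.

- Each point is a block. It allows 0 and 1 if it is a variable, only 0 if it is another point of $H^m$, and all values otherwise.
- The variables of each clause form a block, which allows the 0–1 assignments satisfying that clause.
- Each line parallel to a coordinate axis is a block, which allows the polynomials of degree less than $h$ in the running coordinate.

An assignment on $U\subset V$ is *legal* if it is allowed on every block contained in $U$. By interpolation in one coordinate at a time, any function on $H^m$ has exactly one extension to $V$ that is allowed on all lines. Hence the legal assignments on $V$ correspond one-to-one to the satisfying assignments of the formula.

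Let $X_t$ be the set of families $\mu=(\mu_U)$ with the following properties. The index $U$ ranges over the unions of at most $t$ blocks. Each $\mu_U$ is a probability distribution on the legal assignments on $U$. Any two of these distributions have the same marginal on the intersection of their sets. For fixed $t$, $X_t$ is a polytope whose description can be written down in polynomial time.

Write $c(U)=\sum_a\mu_U(a)^2$ for the probability that two independent samples of $\mu_U$ coincide. Uniform averages are denoted by $\mathbb E$.

**3.4 Lemma** Let $\mu\in X_1$ and $\mathbb E_{v\in V}\,c(v)>3/4$. Then there is a legal assignment $g$ on $V$ with $\mu_v(g(v))>2/3$ for every $v\in V$.

**Proof** Two distinct allowed polynomials on a line $\ell$ agree at fewer than $h$ points. Therefore, for every $v\in\ell$,

$$c(v)\ge c(\ell)\ge\mathbb E_{u\in\ell}\,c(u)-h/p.$$

Apply this once in each of the $m$ directions. For every point and every line $U$ we obtain

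$$c(U)\ge\mathbb E_{u\in V}\,c(u)-mh/p>\tfrac34-\tfrac1{16}>\tfrac23.$$

The largest probability in $\mu_U$ is at least $c(U)$. So each point $v$ has a value $g(v)$ of probability more than $2/3$, and each line has a polynomial of probability more than $2/3$. By consistency of the marginals, that polynomial agrees with $g$ on the whole line.

A clause block has at most three points. By the union bound, the restriction of $g$ to it has positive probability, and is therefore allowed. Thus $g$ is legal. □

For $\mu\in X_t$, $j\le t$, $v\in V^j$ and $a\in F^j$, let $\mu(a|v)$ be the probability that the points $v_1,\dots,v_j$ receive the values $a_1,\dots,a_j$. This is a linear function of $\mu$.

**3.5 Lemma** Suppose that $g$ is the only legal assignment on $V$. For $\mu\in X_t$ put

$$K=\mathbb E_{v\in V^t}\sum_{a\in F^t}\mu(a|v)^2,\qquad C=\mathbb E_{v\in V^t}\,\mu(g(v)|v),$$

where $g$ is applied to each entry of $v$. Then $1-K\ge(1-4/t)(1-C)$.

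**Proof** Draw $v\in V^t$ uniformly, and then draw $a$ with probability $\mu(a|v)$. Call position $j$ wrong if $a_j\ne g(v_j)$. Let $\pi_j$ be the probability that $j$ is the first wrong position. Then $\sum_j\pi_j=1-C$.

The points are independent and the marginals are consistent. Hence the event that positions $2,\dots,j$ are right and position $j+1$ is wrong also has probability $\pi_j$. It follows that $\pi_{j+1}\le\pi_j$.

Now let $(v,a)$ have length $j<t$, positive probability, and a wrong position. For each block $B$, condition the distribution on $\{v_1,\dots,v_j\}\cup B$ on the values $a$, and take the marginal on $B$. The resulting family belongs to $X_1$. At some point it gives probability zero to the value of $g$. By Lemma 3.4 and the uniqueness of $g$, its average $c$ is at most $3/4$. In other words,

$$\mathbb E_{u\in V}\sum_{b\in F}\mu(a,b\,|\,v,u)^2\le\tfrac34\,\mu(a|v)^2.$$

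This inequality also holds when $\mu(a|v)=0$.

By repeated use of it, the sequences whose first wrong position is $j$ contribute at most $(3/4)^{t-j}\pi_j$ to $K$. Those with no wrong position contribute at most $C$. The sequence $\pi_j$ is nonincreasing and $(3/4)^{t-j}$ is increasing, so Chebyshev's sum inequality gives

$$K\le C+\frac1t\Big(\sum_j\pi_j\Big)\Big(\sum_j(3/4)^{t-j}\Big)\le C+\frac4t(1-C).\qquad\square$$

**3.6 Theorem** Fix $0<\varepsilon\le1$. From a 3-CNF formula one can construct in polynomial time a problem (1.1), with rational data and strictly lower triangular $M$, that is solvable if and only if the formula is satisfiable. If the formula has exactly one satisfying assignment, then every solution and every feasible point satisfy:

(a) $\bar z^T\hat w=\bar w^T\hat z\le(1+\varepsilon)\,\hat z^T\hat w$;

(b) all the bounds (1.3), with their right sides multiplied by $\varepsilon$.

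**Proof** Fix integers $t$ and $r$ with $1-4/t\ge1/(1+\varepsilon)$ and $r\ge8/\varepsilon$. Introduce variables $\xi_{val}$ for $v\in V^t$, $a\in F^t$ and $1\le l\le r$. Let $E(\mu,\xi)\ge0$ be a system of affine inequalities stating that

$$\mu\in X_t,\qquad \xi_{val}=2^{-l}\mu(a|v).$$

Let $\eta$ have one component for each of these inequalities, and let $\zeta$ be a scalar. Define (1.1) by the following table.

| Components of $z$ | Corresponding components of $w$ |
|---|---|
| $\mu$ | $0$ |
| $\xi_{val}$ | $2^l\,(1-\mu(a\mid v))$ |
| $\eta$ | $E(\mu,\xi)$ |
| $\zeta$ | $-e^T\eta$ |

Each group of components of $w$ depends only on earlier groups of $z$, so $M$ is strictly lower triangular. A point is feasible exactly when $E(\mu,\xi)\ge0$, $\eta=0$ and $\zeta\ge0$.

In every pair outside the second row, one member vanishes on the whole feasible set. These pairs contribute nothing to the scalar products in (a) or to the left side of (1.3). At a feasible point we therefore have

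$$\hat z^T\hat w=r\sum_{v,a}\mu(a|v)(1-\mu(a|v))=r|V|^t(1-K).$$

This vanishes exactly when each point of $V$ has a value of probability one. In that case these values form a legal assignment $g$, and $\mu$ consists of the point masses at its restrictions. Conversely, every legal $g$ gives a solution. This proves the statement about solvability.

(a) If $g$ is unique, then for every solution

$$\bar z^T\hat w=r\sum_v\big(1-\mu(g(v)|v)\big),\qquad \bar w^T\hat z=r\sum_v\sum_{a\ne g(v)}\mu(a|v).$$

Both equal $r|V|^t(1-C)$, and Lemma 3.5 gives (a).

(b) Let $\theta>0$ be the minimum in (1.3). Fix $(v,a)$, and consider the $r$ indices $i=(v,a,l)$. The product $\bar z_i\hat w_i$ has the same value for all of them. For those that lie in $I$, each number $\theta\bar z_i$ is at most this common value. These numbers are either all zero or distinct terms of a geometric progression of ratio $1/2$. Their sum is thus at most twice the common value.

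Summing over $(v,a)$ gives $\theta\|\bar z_I\|_1\le(2/r)\,\bar z^T\hat w$. In the same way $\theta\|\bar w_J\|_1\le(2/r)\,\bar w^T\hat z$. By (a), the sum of these two quantities is at most $(8/r)\,\hat z^T\hat w\le\varepsilon\,\hat z^T\hat w$. □

**3.7 Corollary** Fix rational $\alpha,\beta\ge0$. Consider the solvable problems (1.1) with rational data whose solutions all satisfy (1.4).

(a) If $\alpha+\beta\ge1$, they can be solved in polynomial time.

(b) If $\alpha+\beta<1$, they cannot be solved in polynomial time unless NP = RP. This remains true when $M$ is strictly triangular and all the bounds (1.3) hold.

**Proof** (a) The solution set is a nonempty union of faces of the pointed polyhedron $S$, so it contains a vertex. Theorem 3.2 applies.

(b) Choose $0<\varepsilon\le1$ with $(\alpha+\beta)(1+\varepsilon)\le1$. Given a formula, construct the problem of Theorem 3.6, run the supposed algorithm for its polynomial time bound, and check the output. A solution is found if the formula has exactly one satisfying assignment. None exists if the formula is unsatisfiable. Now apply (iii). □

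**3.8 Remark** NP-hardness for $P_0$ matrices, with no bounds on the solutions, was shown in [9, Section 3.4]. Several ingredients of our construction are also known. The polynomial extension is that of [2], the families $X_t$ follow Sherali and Adams [13], and local distributions on codewords are used in linear programming decoding [6]. Bellare and Rogaway [3] obtained hard quadratic programs from the answer probabilities of proof systems. Such reductions separate optimal values. Here an inequality is needed at every feasible point, however close to a solution, and Lemma 3.5 supplies it without the PCP theorem.

## 4. Conclusion

We have located two limits of the bounds of [12]. When the bound on $\bar z$ is required for all $q$, the matrices that admit it with some constant are described by column sufficiency and a sign condition on minors, and the best coefficients in (2.3) are explicit. When the underlying inequality is required for a single rational problem, its constant 1 is the largest that guarantees polynomial solvability, unless NP = RP.

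The hard problems constructed here have no strictly feasible point, and their matrices are not copositive. Whether a similar threshold occurs among copositive plus matrices, or among matrices with positive principal minors, is left open.
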